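# On the Random Network Coding Region of Double-Unicast Networks and the Field Size Required to Achieve It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we consider acyclic double-unicast networks with unit-capacity edges. We study the rate region obtained when the intermediate nodes perform random linear network coding over a large field and the terminals code optimally. The known description of this region contains two matrix ranks that ordinary min-cuts do not determine. It is shown that each of them is the minimum cost of a partition of the nodes into five classes, so that the region does not depend on the field characteristic. This result is applied to show that every integer rate pair in the region is achieved by a scalar linear code over any finite field with at least three elements, whatever the size of the network and the rates. For a fixed field, the code can be constructed in deterministic polynomial time. The number three is optimal: the region of a network with 20 nodes contains a rate pair that no scalar binary code achieves, even with nonlinear operations.

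## I. Introduction

A double-unicast network carries two independent messages, each from its own source to its own receiver. Finding its capacity region is as hard as the general multiple-unicast problem, and linear codes are not always optimal [1]. A tractable alternative is to let the intermediate nodes perform random linear network coding [2] and to handle the interference at the terminals. The network then becomes a deterministic interference channel (IC) of the type solved by El Gamal and Costa [3]. Xu, Zeng, Guan and Ho [4] expressed the resulting region through ten matrix ranks, and achieved it by linear precoding with Han–Kobayashi rate-splitting [5] over a sufficiently large field. We call it the *random coding region*. It contains the earlier regions of [6] and [7].

A large field makes random coefficients succeed, but it need not be necessary for the rates that they achieve. For multicast, any field with at least as many elements as there are receivers suffices once the coefficients are designed [8]. It is natural to ask whether a similar statement holds for the random coding region, and what the smallest sufficient field is. Two difficulties arise. Firstly, eight of the ten ranks are min-cuts, while the other two were left in [4] as ranks of block matrices. It is therefore not evident that rates obtained over $\mathbb F_{2^m}$ are available in another characteristic at all. Secondly, the scheme relies on zero-forcing, which requires certain polynomials in the coefficients to vanish, whereas the multicast argument only keeps polynomials from vanishing.

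There are some existing works on these issues. For the rate pair $(1,1)$, binary codes suffice whenever any code does [9], [10]. The journal version [11] of [4] gives a smaller region that is specified by min-cuts. In [12], the coefficients are chosen edge by edge for networks in which one receiver knows the other message, and the algorithm is proved to achieve $(1,1)$ whenever this is feasible. To our knowledge, neither a graph-theoretic formula for the whole random coding region nor the smallest sufficient field has been given.

In this paper, both questions are answered for acyclic networks with unit-capacity edges. We express the two remaining ranks as *five-part cuts*, by a reduction to a minimax theorem of Iwata and Murota [13]. We then show that the ternary field suffices for every integer rate pair of the region, and that the binary alphabet does not. The codes are designed for the given rate pair. The results concern the random coding region, which can be smaller than the capacity region of the network.

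The rest of this paper is organized as follows. Section II describes the model. Section III states the results and proves the cut formula. Section IV determines the required field size, and Section V concludes the paper.

*Notations:* $A[I,J]$ is the submatrix of $A$ with rows $I$ and columns $J$, and $\operatorname{im}A$ is the column space of $A$. For $i\in\{1,2\}$, we write $i'=3-i$. A path is regarded as a sequence of edges.

## II. System Model

Let $G=(V,E)$ be a directed acyclic graph, possibly with parallel edges, with four distinct terminals $s_1,s_2,t_1,t_2$. The sources $s_j$ have no incoming edges, and the receivers $t_i$ have no outgoing edges. Let $S_j$ be the set of edges leaving $s_j$, and $D_i$ the set of edges entering $t_i$.

In a *scalar code* of rate $(R_1,R_2)$ over an alphabet, source $s_i$ holds $R_i$ symbols. Each edge carries one symbol, which is a function of the symbols available at its tail. Receiver $t_i$ must recover the message of $s_i$ without error. The code is *linear* if the alphabet is a field and all these functions are linear.

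A *coding matrix* over a field $K$ is a matrix $F\in K^{E\times E}$ such that $F[e,f]=0$ unless the head of $f$ is the tail of $e$. The weight of a path $(e_0,\dots,e_p)$ is $\prod_{l=1}^pF[e_l,e_{l-1}]$. For $W=(I-F)^{-1}$, the entry $W[e,f]$ is the total weight of the paths from $f$ to $e$. The input-output relationships are

$$\mathbf y_i=H_{i1}\mathbf x_1+H_{i2}\mathbf x_2,\qquad H_{ij}=W[D_i,S_j].\tag{1}$$

Define

$$M_1=\begin{bmatrix}H_{11}&H_{12}\\H_{21}&0\end{bmatrix},\qquad M_2=\begin{bmatrix}0&H_{12}\\H_{21}&H_{22}\end{bmatrix},$$

and the ten ranks

$$r_{ij}=\operatorname{rank}H_{ij},\quad n_i=\operatorname{rank}[H_{i1}\ H_{i2}],\quad m_j=\operatorname{rank}\begin{bmatrix}H_{1j}\\H_{2j}\end{bmatrix},\quad \rho_i=\operatorname{rank}M_i.\tag{2}$$

By [3], [4], the capacity region of (1) consists of the nonnegative pairs satisfying

$$R_1\le r_{11},\qquad R_2\le r_{22},\tag{3}$$
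$$R_1+R_2\le n_1+m_2-r_{12},\tag{4}$$
$$R_1+R_2\le n_2+m_1-r_{21},\tag{5}$$
$$R_1+R_2\le \rho_1+\rho_2-r_{12}-r_{21},\tag{6}$$
$$2R_1+R_2\le n_1+m_1+\rho_2-r_{12}-r_{21},\tag{7}$$
$$R_1+2R_2\le n_2+m_2+\rho_1-r_{12}-r_{21}.\tag{8}$$

The *generic ranks* over $K$ are the values of (2) when the permitted entries of $F$ are independent indeterminates over $K$. No coding matrix over $K$ gives larger ranks. Uniformly random coefficients from a finite extension of $\mathbb F_p$ attain the generic ranks over $\mathbb F_p$ with probability tending to one as the extension grows. The *random coding region* $\mathcal R_K(G)$ is given by (3)–(8) with the generic ranks.

As in [4], let $k_{J-I}$ be the min-cut from the sources indexed by $J$ to the receivers indexed by $I$. By the algebraic max-flow min-cut theorem [14], the generic ranks satisfy

$$r_{ij}=k_{j-i},\qquad n_i=k_{12-i},\qquad m_j=k_{j-12}.\tag{9}$$

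## III. Main Results

Consider five labels $\bot,\alpha,\beta,\gamma,\top$. An edge whose tail has label $x$ and whose head has label $y$ is given the cost

$$d(x,y)=\begin{cases}0,&x=y,\ \text{or } x=\bot,\ \text{or } y=\top,\\ 2,&(x,y)=(\top,\bot),\\ 1,&\text{otherwise.}\end{cases}$$

The *five-part cut* $\kappa_i$ is the minimum total cost of the edges, over all labelings $\ell$ of $V$ with

$$\ell(s_i)=\alpha,\qquad \ell(t_i)=\beta,\qquad \ell(s_{i'})=\ell(t_{i'})=\gamma.$$

**Theorem 1.** *Over every field $K$, the generic ranks satisfy $\rho_1=\kappa_1$ and $\rho_2=\kappa_2$. Hence $\mathcal R_K(G)$ is a region $\mathcal R(G)$ that does not depend on $K$. It can be computed in deterministic polynomial time.*

**Theorem 2.**

*(a) Let $q\ge3$ be a prime power. For every network $G$ as in Section II, each integer pair in $\mathcal R(G)$ is achieved by a scalar linear code over $\mathbb F_q$. Each edge leaving an intermediate node combines at most three incoming symbols. For fixed $q$, the code can be found in deterministic time polynomial in $|V|+|E|$.*

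*(b) There is a network $G_0$ with 20 nodes such that $(3,2)\in\mathcal R(G_0)$, but no scalar code over a binary alphabet, linear or not, achieves $(3,2)$.*

Theorem 1 is proved in this section, and Theorem 2 in Section IV.

### A. Proof of the cut formula

The following minimax formula is due to Iwata and Murota [13]. The statement for an arbitrary field and the algorithm are from Hirai and Iwamasa [15, Theorems 2.1 and 2.4, Corollary 2.2].

**Lemma 1.** *Let $\hat A=(x_{\xi\eta}A_{\xi\eta})$ be a block matrix, where $A_{\xi\eta}\in K^{2\times2}$ and the $x_{\xi\eta}$ are independent indeterminates. Then*

$$\operatorname{rank}\hat A=\min\Big\{\sum_\xi\dim Z_\xi+\sum_\eta(2-\dim Y_\eta)\Big\},\tag{10}$$

*where the minimum is over subspaces $Z_\xi,Y_\eta\subseteq K^2$ with $A_{\xi\eta}Y_\eta\subseteq Z_\xi$ for all $\xi,\eta$. A substitution from $K$ attaining this rank can be found with polynomially many field operations.*

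By symmetry, it suffices to treat $\rho_1$. Let

$$\sigma_1=(1,1)^T,\quad \sigma_2=(1,0)^T,\quad \phi_1=(1,0),\quad \phi_2=(0,1).$$

Then $M_1$ has the blocks $(\phi_i\sigma_j)H_{ij}$. The lines $K\sigma_1$, $\ker\phi_1$ and $K\sigma_2=\ker\phi_2$ are distinct, and we identify them with $\alpha,\beta,\gamma$. We also identify $\bot$ with $\{0\}$ and $\top$ with $K^2$. The cost then becomes

$$d(L,L')=\dim(L+L')-\dim L'.$$

This expression is defined for all subspaces of $K^2$ and satisfies the triangle inequality. Allowing other lines as labels does not change $\kappa_1$, since replacing all of them by $\alpha$ increases no edge cost.

Form a matrix $A(F)$ with $2\times2$ blocks as follows. It has a block row and a block column for each edge. It also has a block column $e^{\rm in}$ for each $e\in S_1\cup S_2$, and a block row $e^{\rm out}$ for each $e\in D_1\cup D_2$. Its nonzero blocks are:

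- $I_2$ in position $(e,e)$;
- $-F[e,f]I_2$ in position $(e,f)$, when the head of $f$ is the tail of $e$;
- $[\sigma_j\ \ 0]$ in position $(e,e^{\rm in})$, for $e\in S_j$;
- $\begin{bmatrix}\phi_i\\0\end{bmatrix}$ in position $(e^{\rm out},e)$, for $e\in D_i$.

The Schur complement of $(I-F)\otimes I_2$ is $-M_1$, up to zero rows and columns. Therefore,

$$\operatorname{rank}A(F)=2|E|+\operatorname{rank}M_1.\tag{11}$$

Let $\hat A$ be obtained by setting every permitted $F[e,f]$ to one and multiplying each block by its own indeterminate. Dividing block row $e$ by $x_{ee}$ for each edge $e$, and rescaling the input columns and the output rows, turns $\hat A$ into $A(F)$ with

$$F[e,f]=x_{ef}/x_{ee}.\tag{12}$$

These ratios are algebraically independent. By (10) and (11), the generic rank $\rho_1$ is thus the minimum of

$$\sum_{e\in E}(\dim Z_e-\dim Y_e)+\sum_{e\in S_1\cup S_2}(2-\dim Y_{e^{\rm in}})+\sum_{e\in D_1\cup D_2}\dim Z_{e^{\rm out}}\tag{13}$$

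over the subspaces that are feasible in Lemma 1.

Given a labeling $\ell$, put $Z_e=\ell(u)$ and $Y_e=\ell(u)\cap\ell(v)$ for each edge $e$ from $u$ to $v$. Put $Y_{e^{\rm in}}=K^2$ and $Z_{e^{\rm out}}=\{0\}$. This choice is feasible, and (13) equals the cost of $\ell$. Hence $\rho_1\le\kappa_1$.

Conversely, take feasible subspaces. Label the terminals as prescribed, and label each intermediate node by the sum of the spaces $Y_f$ over its incoming edges $f$. For an edge $e$ from $u$ to $v$, we have $Y_e\subseteq Z_e$, so

$$d(\ell(u),\ell(v))\le d(\ell(u),Z_e)+(\dim Z_e-\dim Y_e)+d(Y_e,\ell(v)).$$

The first term vanishes if $u$ is intermediate, by feasibility. If $u=s_j$, it is at most one, and it equals one only when $\sigma_j\notin Z_e$, which forces $\dim Y_{e^{\rm in}}\le1$. The last term vanishes if $v$ is intermediate. If $v=t_i$, it is at most one, and it equals one only when $Y_e\not\subseteq\ker\phi_i$, which forces $\dim Z_{e^{\rm out}}\ge1$.

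Summing over the edges shows that the cost of $\ell$ is at most (13). Hence $\kappa_1\le\rho_1$. Finally, the values (9) are computed by maximum flows, and $\kappa_1,\kappa_2$ by Lemma 1 over $\mathbb F_2$. This completes the proof of Theorem 1. ∎

### B. Discussion

The sum $d(x,y)+d(y,x)$ is the path metric of the graph $K_{2,3}$. The five-part cut is therefore a directed form of the minimum $(2,3)$-metric problem studied by Karzanov [16].

Replacing each edge by $n$ parallel edges multiplies every min-cut and every five-part cut by $n$. By Theorem 1, random vector linear coding of any block length thus gives the same normalized region as random scalar coding. Moreover, the integer pairs treated in Theorem 2 generate the whole region by time-sharing, as the next lemma shows.

**Lemma 2.** *Every vertex of $\mathcal R(G)$ has integer coordinates.*

*Proof:* Let $b_0$ be the smallest right-hand side of (4)–(6), and let $b_1,b_2$ be those of (7) and (8). Then $b_1+b_2$ is the sum of the right-hand sides of (4)–(6), so $b_1+b_2\ge3b_0$. Frobenius' rank inequality gives $\rho_2+r_{22}\ge n_2+m_2$, so $b_1+r_{22}\ge2b_0$. Since $\rho_2\ge r_{12}+r_{21}$, we also have $b_1\ge2r_{11}$.

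A vertex is integral if two of its tight constraints have determinant $\pm1$. Up to symmetry, the only other independent pairs consist of (7) together with (8), with $R_2=r_{22}$, or with $R_2=0$. In the first two cases, the inequalities above force $R_1+R_2=b_0$. In the third case, they force $R_1=r_{11}$. Each of these equations has determinant $\pm1$ with (7). ∎

The five-part cuts cannot be replaced by ordinary min-cuts.

**Example 1.** Take the three paths $s_1\to p\to r\to t_1$, $s_2\to u\to w\to t_2$ and $s_2\to v\to t_2$, together with the edges $p\to w$ and $v\to r$. The labeling

$$\ell(p)=\ell(r)=\gamma,\quad \ell(u)=\alpha,\quad \ell(w)=\top,\quad \ell(v)=\bot$$

shows that $\kappa_2\le2$. Hence (7) gives $2R_1+R_2\le2$.

Now add the edge $u\to r$. All nine min-cuts $k_{J-I}$ are unchanged, because they already meet the bounds given by the degrees of the terminals. However, $M_2$ now has the nonzero pattern

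$$\begin{bmatrix}0&*&*\\ *&*&0\\0&0&*\end{bmatrix},$$

so $\rho_2=3$. With $\rho_1=2$, the pair $(1,1)$ now satisfies (3)–(8).

## IV. Achieving the Region over Small Fields

### A. Achievability

This subsection proves Theorem 2(a). Fix an integer pair $(R_1,R_2)\in\mathcal R(G)$. We first express zero-forcing and decodability through two lower bounds on ranks. These bounds are established over a large field, and the coefficients are then moved into $\mathbb F_q$ one edge at a time. The edge-by-edge procedure follows the idea of [8]. The new point is that the interference can be described, separately at each node, so that the polynomial to be kept nonzero has degree at most three.

For $j=1,2$, fix a node set $X_j$ that contains $s_j$ but not $t_{j'}$ and has the fewest outgoing edges. Let $\Delta_j$ be the set of these edges, and put $k_j=|\Delta_j|=k_{j-j'}$. For any coding matrix, define

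$$P_j=W[\Delta_j,S_j],\qquad Q_j=W[D_{j'},\Delta_j],\qquad L_j=W[\Delta_j,\Delta_j].$$

The matrix $L_j$ is unitriangular in a topological order, and hence invertible.

Let $\hat P_j$ be defined like $P_j$, counting only the paths that meet $\Delta_j$ in their last edge alone. Let $\hat Q_j$ be defined like $Q_j$, counting only the paths that meet $\Delta_j$ in their first edge alone. Splitting each path at its first or last edge in $\Delta_j$ gives

$$P_j=L_j\hat P_j,\qquad Q_j=\hat Q_jL_j,\qquad H_{j'j}=\hat Q_jP_j=Q_j\hat P_j.\tag{14}$$

A path counted by $\hat P_j$ stays in $X_j$ until its last edge. A path counted by $\hat Q_j$ never returns to $X_j$, since it could not leave again to reach $t_{j'}$. Therefore,

$$\begin{aligned}&\hat P_j\text{ involves only coefficients at nodes in }X_j,\\&\hat Q_j\text{ involves only coefficients at nodes outside }X_j.\end{aligned}\tag{15}$$

Let $(A_j,B_j)$ be either $(P_j,\hat Q_j)$ or $(\hat P_j,Q_j)$, so that $H_{j'j}=B_jA_j$. For integers $c_j\ge0$ and matrices $C_j$ of size $k_j\times c_j$, put

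$$N_i=\begin{bmatrix}H_{ii}&B_{i'}C_{i'}&0\\A_i&0&C_i\end{bmatrix}.$$

We call $(F,C_1,C_2)$ a *certificate* if

$$\operatorname{rank}N_i\ge R_i+c_{i'}+k_i,\qquad i=1,2.\tag{16}$$

The space $\operatorname{im}C_j$ plays the role of the common message of user $j$.

The choice of factorization is immaterial. Passing from $(P_j,\hat Q_j,C_j)$ to $(\hat P_j,Q_j,L_j^{-1}C_j)$ multiplies the second block row of $N_j$ by $L_j^{-1}$ and leaves $N_{j'}$ unchanged.

**Lemma 3.** *A certificate over $\mathbb F_q$ yields a scalar linear code of rate $(R_1,R_2)$ over $\mathbb F_q$ with coding matrix $F$.*

*Proof:* Let $U_i=\{\mathbf x:A_i\mathbf x\in\operatorname{im}C_i\}$ and $J_i=\operatorname{im}(B_{i'}C_{i'})$. Project $\operatorname{im}N_i$ onto its last $k_i$ coordinates. The kernel of this projection is a copy of $H_{ii}U_i+J_i$. By (16),

$$\dim(H_{ii}U_i+J_i)\ge R_i+c_{i'}\ge R_i+\dim J_i.$$

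Hence $U_i$ has a subspace of dimension $R_i$ on which $H_{ii}$ is injective modulo $J_i$. Source $s_i$ encodes its message into this subspace. The interference at $t_i$ lies in $B_{i'}A_{i'}U_{i'}\subseteq J_i$, so $t_i$ decodes by reducing $\mathbf y_i$ modulo $J_i$. ∎

From now on, let $K$ be the smallest extension of $\mathbb F_q$ with more than $90|E|^2+q$ elements. For fixed $q$, its size is polynomial, so it can be constructed by exhaustive search.

**Lemma 4.** *A coding matrix over $K$ attaining all ten generic ranks can be found in deterministic polynomial time.*

*Proof:* See Appendix B. ∎

**Lemma 5.** *The coding matrix of Lemma 4 can be completed to a certificate over $K$ in deterministic polynomial time.*

*Proof:* By Theorem 1, its ranks are those that define $\mathcal R(G)$. In particular, $\operatorname{rank}H_{j'j}=k_j$. Thus $A_j$ has full row rank and $B_j$ has full column rank. Put

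$$T_0=\begin{bmatrix}H_{11}\\A_1\end{bmatrix},\qquad T_1=\begin{bmatrix}B_2\\0\end{bmatrix},\qquad T_2=\begin{bmatrix}0\\I_{k_1}\end{bmatrix}.$$

Since $B_1$ is injective and $A_2$ is surjective,

$$\begin{aligned}\operatorname{rank}T_0&=m_1,&\operatorname{rank}[T_0\ T_1]&=\rho_1,\\ \operatorname{rank}[T_0\ T_2]&=k_1+r_{11},&\operatorname{rank}[T_0\ T_1\ T_2]&=k_1+n_1.\end{aligned}$$

We use Rado's theorem in the following form [17]. If at most one vector is chosen from each of the finite sets $Y_1,\dots,Y_p$, the largest dimension that can be spanned is

$$\min_{I\subseteq\{1,\dots,p\}}\Big\{\dim\operatorname{span}\bigcup_{l\in I}Y_l+p-|I|\Big\}.$$

An optimal choice is found in polynomial time by matroid intersection.

Apply this theorem modulo $\operatorname{im}T_0$, to $c_2$ copies of the columns of $T_1$ and $c_1$ copies of the columns of $T_2$. It gives $C_1,C_2$, whose columns are unit vectors or zero, with

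$$\operatorname{rank}N_1=\min\{m_1+c_1+c_2,\ \rho_1+c_1,\ k_1+r_{11}+c_2,\ k_1+n_1\}.$$

The symmetric statement holds for $N_2$. In view of (3), each of the two conditions (16) can therefore be met separately, provided that

$$l_i\le c_i\le u_i\quad(i=1,2),\qquad R_1+k_1-\rho_1\le c_1-c_2\le\rho_2-k_2-R_2,\tag{17}$$

where $l_i=\max\{0,R_i+k_i-m_i\}$ and $u_i=n_{i'}-R_{i'}$.

We check that (17) has an integer solution. Recall that $k_1=r_{21}$ and $k_2=r_{12}$. Inequalities (3)–(5) give $l_i\le u_i$, so $c_1-c_2$ can be any integer in $[l_1-u_2,\,u_1-l_2]$. The interval required in (17) is nonempty by (6). The two intervals meet if

$$l_1+R_1+R_2\le n_1+\rho_2-k_2$$

and the symmetric inequality hold. If $l_1>0$, the displayed inequality is (7). If $l_1=0$, it follows from (4), since $\rho_2\ge m_2$. The symmetric inequality follows in the same way from (8) and (5).

Fix such $c_1,c_2$, and let $C^{(i)}$ be a choice of $(C_1,C_2)$ that satisfies (16) for the index $i$. Consider the line $(1-\tau)C^{(1)}+\tau C^{(2)}$. Along it, each $N_i$ has a minor of the required order that is a nonzero polynomial in $\tau$. Their product has degree at most $2(c_1+c_2)\le4|E|<|K|$. Hence some $\tau\in K$ gives a certificate. ∎

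**Lemma 6.** *Let $q\ge3$. A certificate over $K$ can be converted in deterministic polynomial time into a certificate over $\mathbb F_q$ in which each row of $F$ has at most three nonzero entries.*

*Proof:* We process the edges leaving intermediate nodes in a topological order of their tails. Let $e$ be the current edge and $v$ its tail. For each $j$, choose the factorization

$$(A_j,B_j)=\begin{cases}(P_j,\hat Q_j),&v\in X_j,\\(\hat P_j,Q_j),&v\notin X_j,\end{cases}\tag{18}$$

and convert $C_j$ accordingly. Keep $C_1,C_2$ and all other rows of $F$ fixed, and replace the permitted entries of row $e$ by a vector $\theta$ of variables. A path contains $e$ at most once, so

$$W(\theta)=W(0)+\mathbf u\,\mathbf w(\theta)^T,$$

where $\mathbf u$ is constant and $\mathbf w$ is linear in $\theta$.

By (15) and (18), $A_j$ is constant unless $v\in X_j$, and $B_j$ is constant unless $v\notin X_j$. Whichever of them varies is a submatrix of $W$. Consequently,

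$$N_i(\theta)-N_i(0)=\begin{bmatrix}\mathbf u[D_i]\,\mathbf w[S_i]^T&\epsilon_i'\,\mathbf u[D_i]\,\mathbf w[\Delta_{i'}]^TC_{i'}&0\\ \epsilon_i\,\mathbf u[\Delta_i]\,\mathbf w[S_i]^T&0&0\end{bmatrix},$$

where $\epsilon_i$ is the indicator of $v\in X_i$, and $\epsilon_i'$ is the indicator of $v\notin X_{i'}$.

This difference has rank at most two over $K(\theta)$. It has rank at most one unless $v\in X_i\setminus X_{i'}$, and *that condition cannot hold for both values of $i$*.

The homogeneous part of degree $p$ of a minor of $N_i(\theta)$ is a linear combination of $p\times p$ minors of the difference. Choose, for each $i$, a minor of the order required in (16) that is nonzero at the current coefficients. The product of the two minors is then a nonzero polynomial $f(\theta)$ of total degree at most $2+1=3$.

By Lemma 7 in Appendix A, there are a vector $\theta$ over $\mathbb F_q$ with at most three nonzero entries and a nonzero $\lambda\in K$ such that $f(\lambda\theta)\ne0$. They can be found by testing $O(|E|^3)$ candidates. Setting row $e$ to $\lambda\theta$ gives a new certificate.

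To remove $\lambda$, let $\Gamma$ be the diagonal matrix with entry $\lambda^{-1}$ at $e$ and ones elsewhere. Replace $F$ by $\Gamma F\Gamma^{-1}$, and $C_j$ by $\Gamma[\Delta_j,\Delta_j]C_j$. The factors of $\Gamma$ telescope along every path, so this only rescales rows and columns of each $N_i$. Row $e$ of $F$ becomes $\theta$. The only other rows of $F$ that change belong to edges leaving the head of $e$, which have not yet been processed.

After the last edge, $F$ is over $\mathbb F_q$, and so are the $H_{ij}$, $A_j$ and $B_j$. We then treat the columns of $C_1$ and $C_2$ one at a time. Each enters linearly into one column of $N_1$ and one column of $N_2$. Hence the product of two nonzero minors has degree at most two in its entries, and Lemma 7 applies again. Dropping the factor $\lambda$ only rescales a column of each $N_i$.

All entries now lie in $\mathbb F_q$, and ranks over $\mathbb F_q$ equal ranks over $K$. ∎

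Applying Lemmas 4, 5, 6 and 3 in this order completes the proof of Theorem 2(a). ∎

### B. Proof of the converse

We now prove Theorem 2(b). In $G_0$, source $s_1$ has three outgoing edges carrying $a_1,a_2,a_3$, and $s_2$ has five carrying $b_1,\dots,b_5$. For $l=1,\dots,8$, there are two nodes $u_l,w_l$, joined by an edge that carries $z_l$. Node $u_l$ has the two incoming edges listed in Table I, where an input $z_p$ means an edge from $w_p$. Node $w_l$ also has one edge to each listed receiver.

**Table I. The network $G_0$**

| Symbol | Inputs | Receivers |
|---|---|---|
| $z_1$ | $a_1,\ b_1$ | $t_2$ |
| $z_2$ | $z_1,\ b_2$ | $t_1$ |
| $z_3$ | $a_2,\ b_3$ | none |
| $z_4$ | $z_2,\ z_3$ | none |
| $z_5$ | $z_4,\ b_4$ | $t_2$ |
| $z_6$ | $z_3,\ z_5$ | $t_1,\ t_2$ |
| $z_7$ | $z_4,\ a_3$ | $t_2$ |
| $z_8$ | $z_7,\ b_5$ | $t_1,\ t_2$ |

*1) The pair $(3,2)$ lies in $\mathcal R(G_0)$.* Set all coefficients to one over $\mathbb F_3$. For $\mathbf b=0$, receiver $t_1$ observes $(a_1,\ a_1+2a_2,\ a_1+a_2+a_3)$. Hence $r_{11}=3$.

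Next, let $(\mathbf a,\mathbf b)$ lie in the kernel of the $8\times8$ matrix $M_2$. The rows of $t_2$ give $z_1=z_5=z_6=z_7=z_8=0$, and hence $z_3=b_5=0$. The rows of $t_1$ give

$$b_1+b_2=0,\qquad b_1+b_2+2b_3+b_4=0,\qquad b_1+b_2+b_3+b_5=0.$$

Thus $b_3=b_4=0$. We then obtain $z_4=0$, $z_2=0$, $b_2=b_1=0$, and finally $\mathbf a=0$.

It follows that the generic $M_2$ is invertible. This gives

$$\rho_2=8,\qquad m_2=n_2=5,\qquad m_1=n_1=r_{12}=r_{21}=3,\qquad r_{22}\ge2,\qquad \rho_1\ge6.$$

With these values, $(3,2)$ satisfies (3)–(8).

*2) No scalar binary code achieves $(3,2)$.* Suppose that such a code exists, and identify the alphabet with $\mathbb F_2$. We may assume that each $w_l$ forwards $z_l$, since any operation there can be deferred to the next node. The edges of $s_1$ must determine its three message bits, so we identify that message with $\mathbf a\in\mathbb F_2^3$. The $b_l$ are arbitrary functions of the second message $\omega\in\mathbb F_2^2$. Each $z_l$ is an arbitrary Boolean function of its two inputs.

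The decoder of $t_1$ maps $\mathbb F_2^3$ onto itself, and is therefore a bijection. Hence $(z_2,z_6,z_8)$ is a bijective function of $\mathbf a$ that does not depend on $\omega$.

For fixed $\omega$, the symbol $z_2$ depends only on $a_1$, and $z_6$ only on $(a_1,a_2)$. Moreover, $a_2$ enters only through $z_3$, and $z_8$ is a nonconstant function of $z_7$. Thus there are Boolean functions $\nu,h,g$ with

$$z_2=a_1+\text{const},\quad z_6=a_2+\nu(a_1),\quad z_3=a_2+h(\omega),\quad z_8=z_7+g(\omega).\tag{19}$$

Receiver $t_2$ decodes $\omega$. It can then compute $z_2$ from $z_1$, and recover $\mathbf a$ from $(z_2,z_6,z_8)$. Therefore,

$$(\mathbf a,\omega)\mapsto(z_1,z_5,z_6,z_7,z_8)\ \text{ is a bijection of }\mathbb F_2^5.\tag{20}$$

In particular, $g=z_7+z_8$ is not constant.

For fixed $\mathbf a$, the symbols $z_4$ and $z_7$ depend on $\omega$ only through $h(\omega)$, while $z_8$ does not depend on $\omega$. Hence $g$ is a function of $h$. It follows that $h$ is not constant and $g=h+\text{const}$.

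Changing $h(\omega)$ with $\mathbf a$ fixed flips $z_3$ and preserves $z_2$. It must flip $z_7$, and therefore $z_4$. All four values of $(z_2,z_3)$ occur, so

$$z_4=z_3+\mu(z_2)\tag{21}$$

for some function $\mu$.

Write $z_6=\chi(z_3,z_5)$. By (19),

$$z_6=z_3+h(\omega)+\nu(a_1).$$

With $z_3$ and $a_1$ fixed, $h(\omega)$ can still take both values. Thus $\chi(z_3,\cdot)$ is a bijection for each $z_3$, which means that $z_6=z_5+\delta z_3+\text{const}$ for some $\delta\in\mathbb F_2$. By (20), $\delta=1$. Hence

$$z_5=h(\omega)+\nu(a_1)+\text{const}.$$

For fixed $\omega$, the symbol $z_5$ is a function of $z_4$. Flipping $a_2$ flips $z_4$ by (21), but does not change $z_5$. So $z_5$ is constant for fixed $\omega$, and $\nu$ is constant. We conclude that

$$z_5=g(\omega)+\text{const}=z_7+z_8+\text{const},$$

which contradicts (20). This completes the proof of Theorem 2(b). ∎

**Example 2.** Over $\mathbb F_3$, let every $u_l$ in $G_0$ add its two inputs, and let $s_2$ send

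$$\mathbf b=(\omega_1,-\omega_1,\omega_2,\omega_2,-\omega_2).$$

Receiver $t_1$ observes $(a_1,\ a_1-a_2,\ a_1+a_2+a_3)$ and recovers $\mathbf a$. Receiver $t_2$ computes $\omega_2=z_7-z_8$, then $2a_1=z_5+z_6+\omega_2$, and finally $\omega_1=z_1-a_1$. The division by two is the same kind of obstruction to binary coding as in the non-Fano network of [18]. Here it disappears over $\mathbb F_4$, by Theorem 2(a).

### C. Comparison with Existing Results

The scheme in [4] achieves $\mathcal R(G)$ with high probability when the field is sufficiently large. Theorem 2 achieves the same integer pairs with sums and differences of ternary symbols. By the inclusions in [4, Section IV-A], this also covers the integer pairs in the regions of [6] and [7]. Unlike the min-cut region of [11], the graph-theoretic description in Theorem 1 gives up no part of $\mathcal R(G)$.

The sufficiency of binary codes at rate $(1,1)$ [9], [10] does not extend to the random coding region, by Theorem 2(b). However, a block length of two is enough for binary links, since a scalar code over $\mathbb F_4$ is a binary vector linear code of that length. More generally, products of codes over fields give scalar codes over every alphabet whose size is at least three and is not congruent to $2$ modulo $4$.

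## V. Conclusion

In this paper, the random coding region of an acyclic double-unicast network with unit-capacity edges is described by eight min-cuts and two five-part cuts. The description holds in every characteristic. Every integer rate pair in the region is achieved by an efficiently constructible scalar linear code over any fixed finite field with at least three elements, and the binary alphabet is insufficient for scalar codes in general.

Our codes depend on the rate pair. One possible future work is to determine the smallest field over which a single coding matrix always serves the whole region. Another is to decide whether scalar codes always suffice for the remaining alphabet sizes $6,10,14,\dots$.

## Appendix A. A Useful Lemma

**Lemma 7.** *Let $q\ge3$ and $K\supseteq\mathbb F_q$. Let $\Omega\subseteq\mathbb F_q$ consist of $0$, $1$ and one further element, and let $\Lambda$ be a set of four nonzero elements of $K$. If $f\in K[\theta_1,\dots,\theta_n]$ is nonzero and has total degree at most three, then $f(\lambda\theta)\ne0$ for some $\lambda\in\Lambda$ and some $\theta\in\Omega^n$ with at most three nonzero entries.*

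*Proof:* Choose a monomial of $f$, say of degree $p$, and set to zero all variables that do not occur in it. Let $g$ be the homogeneous part of degree $p$ of the resulting polynomial.

If at most one variable remains, then $g$ is nonzero when that variable equals one. Otherwise, every exponent in the chosen monomial is at most two. The Combinatorial Nullstellensatz [19] states that a polynomial with a monomial $\prod\theta_l^{p_l}$ of maximum total degree does not vanish identically on any product of sets of sizes greater than the $p_l$. Hence, in both cases, $g(\theta)\ne0$ for some $\theta$ of the required form.

The polynomial $f(\lambda\theta)$ in $\lambda$ has degree at most three, and its coefficient of $\lambda^p$ is $g(\theta)$. It therefore cannot vanish on all of $\Lambda$. ∎

## Appendix B. Proof of Lemma 4

We first attain each generic rank separately. For the eight ranks in (9), route along a maximum family of edge-disjoint paths.

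For $\rho_i$, apply Lemma 1 over $\mathbb F_q$ to the corresponding matrix $\hat A$ of Section III-A, which has at most $4|E|$ rows. Add the same $\tau\in K$ to all the substituted values. At most $4|E|$ choices of $\tau$ lower the rank, and at most $q$ make one of the values zero. For any other $\tau$, equations (11) and (12) give a coding matrix with $\operatorname{rank}M_i=\kappa_i$.

Next, interpolate these ten coding matrices entrywise at ten distinct points of $K$. This gives a coding matrix $F(\tau)$ with entries of degree at most nine, so the entries of $W$ have degree at most $9|E|$. Each of the ten matrices in (2) has at most $|E|$ rows. Each also has a minor, of order equal to its generic rank, that is a nonzero polynomial in $\tau$.

The product of these ten minors has degree at most $90|E|^2<|K|$. Testing the elements of $K$ therefore finds a value of $\tau$ that attains all ten ranks. ∎
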